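# A Short Proof of Asymptotic Normality for Regularized Prediction in Functional Time Series Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction in a functional autoregressive (FAR) model requires a regularized inverse of a compact covariance operator. The limit theory for this inverse usually rests on contour integrals around every retained eigenvalue. This paper gives an elementary proof of the central limit theorem of Niu, Zhao, Chen and Wang (2025, Theorem 3) for the regularized Yule–Walker predictor. The proof consists of two deterministic inequalities, a variance calculation and the scalar martingale central limit theorem. All three parts of the theorem are obtained under the original rate conditions, with the moment bound in their Assumption 6(ii) understood uniformly in the sample size. A counterexample shows that the theorem is false without this uniformity. The same argument treats polynomially decaying eigenvalues without Assumption 6, and there it gives a necessary and sufficient condition for the Gaussian limit.

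## 1 Introduction

Curves recorded in sequence are commonly described by the functional autoregressive model of Bosq (2000), in which each curve depends on its predecessors through bounded linear operators. Estimating these operators is an ill-posed problem, because the covariance operator of the process has no bounded inverse. Niu et al. (2025) combine spectral truncation with Tikhonov shrinkage, and their main theorem states that the resulting one-step predictor is asymptotically normal.

A theorem of this kind faces two difficulties. The estimator inverts a growing number $k_n$ of small empirical eigenvalues. In addition, the principal component scores are serially dependent, and standardizing them may magnify this dependence.

The established approach is due to Cardot et al. (2007) for independent data and to Mas (2007) for FAR(1). It writes the truncated inverse as a sum of $k_n$ contour integrals, replaces random contours by fixed ones, and bounds a resolvent expansion on each. Mas (2007) controls the dependence through a smoothness condition on the autoregressive operator. A similar condition appears in the minimax analysis of ridge prediction by Mas and Roche (2026). The assumptions of Niu et al. (2025) parallel those of Mas (2007). Their proof is in a supplement that we have not seen, so our comparison of methods is with Mas (2007).

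This paper makes three contributions. First, we show that stability of the model alone makes the first $k_n$ scores forget their past in about $k_n$ steps, however small the eigenvalues are (Lemma A.1). No smoothness condition is needed.

Second, we replace the contour integrals by one inequality for the whole regularized inverse (Lemma A.3). It handles truncation and shrinkage together, and each remainder term is then bounded by a product of norms.

Third, we determine when the deterministic normalization is correct. In general the limit is a Gaussian scale mixture, and it is the stated Gaussian exactly when the squared scores obey a law of large numbers.

Several ingredients come from earlier work. The error decomposition follows Mas (2007), and the approximation by finitely dependent variables follows Hörmann and Kokoszka (2010). Our weighting and the quantity $r_n$ below are variants of the weighted perturbation of Wahl (2019) and the relative rank of Jirak and Wahl (2023). Both papers also use self-bounding arguments. Comparing matrix entries in two eigenbases is the classical proof of the Hilbert–Schmidt Lipschitz inequality (see Kittaneh, 1985). For regression with independent data, Yeon et al. (2023) corrected the theorem of Cardot et al. (2007) using a random normalization, and Corollary 1 is an autoregressive analogue of their result.

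Section 2 introduces the model and the predictor. Section 3 states the assumptions and results, Section 4 gives examples, and Section 5 concludes. Appendices A and B contain the complete proof. Appendix C verifies the examples and is not needed for the theorems.

## 2 Preliminaries

### 2.1 Notations

Let $\mathcal H$ be a real, separable, infinite-dimensional Hilbert space, and let $x\otimes y=\langle x,\cdot\rangle y$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathcal S}$ the Hilbert–Schmidt norm. Inequalities between self-adjoint operators refer to their quadratic forms. Constants in $O(\cdot)$ may depend on the model but not on $n$.

### 2.2 Functional Autoregressive Model in Hilbert Space

Let $(X_t)$ be a centered stationary FAR($p$) process,
$$X_t=\rho_1X_{t-1}+\cdots+\rho_pX_{t-p}+\varepsilon_t=\boldsymbol\rho Y_{t-1}+\varepsilon_t,$$
where $\boldsymbol\rho=(\rho_1,\ldots,\rho_p)$ is bounded and $Y_t=(X_t,\ldots,X_{t-p+1})^{\mathrm T}\in\mathcal H^p$. With the companion operator $\Phi$ and $\zeta_t=(\varepsilon_t,0,\ldots,0)^{\mathrm T}$, the model reads $Y_t=\Phi Y_{t-1}+\zeta_t$. Write
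$$\mathcal C_\varepsilon=\mathbb E[\varepsilon_t\otimes\varepsilon_t],\qquad \mathcal D=\mathbb E[Y_t\otimes Y_t]=\sum_{j\ge1}\lambda_j\nu_j\otimes\nu_j,$$
with $\lambda_1\ge\lambda_2\ge\cdots$. The scores are $\eta_j^{(t)}=\lambda_j^{-1/2}\langle Y_t,\nu_j\rangle$, and $\Pi_k$ is the projector onto the span of $\nu_1,\ldots,\nu_k$.

### 2.3 The Yule–Walker Estimator and Predictor

With $N=n-p$, let
$$\widehat{\mathcal D}=\frac1N\sum_{t=p+1}^nY_t\otimes Y_t,\qquad \widehat{\mathcal E}=\frac1N\sum_{t=p+1}^nY_{t-1}\otimes X_t .$$
For integers $k_n\to\infty$ and positive numbers $\alpha_n\to0$, put
$$\mathcal D^\dagger=\sum_{j\le k_n}\frac{\lambda_j}{\lambda_j^2+\alpha_n}\nu_j\otimes\nu_j,\qquad t_n=\sum_{j\le k_n}\Big(\frac{\lambda_j^2}{\lambda_j^2+\alpha_n}\Big)^2 .$$
Define $\widehat{\mathcal D}^\dagger$ and $\widehat\Pi_k$ in the same way from the eigenpairs $(\widehat\lambda_j,\widehat\nu_j)$ of $\widehat{\mathcal D}$. The estimator is $\widehat{\boldsymbol\rho}=\widehat{\mathcal E}\widehat{\mathcal D}^\dagger$, and the predictor of $X_{n+p+1}$ is $\widehat{\boldsymbol\rho}Y_{n+p}$.

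## 3 Asymptotic Results

### 3.1 Model Assumptions

We keep the numbering of Niu et al. (2025).

**Assumption 1.** The $\varepsilon_t$ are i.i.d. and centered, and $\mathbb E\|X_1\|^4<\infty$.

**Assumption 2.** $\|\Phi^{j_0}\|<1$ for some $j_0\ge1$.

**Assumption 3.** (i) $\mathcal D$ is injective and has distinct eigenvalues. (ii) With $\mathcal E=\boldsymbol\rho\mathcal D$, we have $\sum_j\lambda_j^{-2}\langle x,\mathcal E\nu_j\rangle^2<\infty$ for all $x\in\mathcal H$.

**Assumption 4.** The gaps $\lambda_j-\lambda_{j+1}$ are non-increasing.

**Assumption 5.** $\sup_j\mathbb E(\eta_j^{(t)})^4\le M<\infty$.

**Assumption 6.** (i) $\|\mathcal D^\dagger\Phi\|<\infty$ for every $k_n$. (ii) $\mathbb E\|\mathcal D^\dagger\zeta_1\|^4<\infty$, uniformly in $n$.

**Assumption 7.** $\sqrt{n/k_n}\,\boldsymbol\rho(\widehat\Pi_{k_n}-\Pi_{k_n})Y_{n+p}\overset{\mathbb P}\to0$.

**Assumption 8.** $\sum_{j>k_n}\lambda_j\|\boldsymbol\rho\nu_j\|^2=O(1/n)$.

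**Remark 1.** The words "uniformly in $n$" are not printed in the original Assumption 6(ii). Without them the condition is automatic, since each $\mathcal D^\dagger$ is bounded. The theorem is then false, even if 6(i) holds uniformly (Example 2). We never use 6(i), so Theorem 1 and Example 2 together settle every reading of the assumption.

Under the rate conditions below, the two parts cannot both be uniform. Indeed, $\mathcal D^\dagger Y_1=\mathcal D^\dagger\Phi Y_0+\mathcal D^\dagger\zeta_1$, whereas $\mathbb E\|\mathcal D^\dagger Y_1\|^2\ge t_n/\lambda_1\to\infty$.

### 3.2 Asymptotic Normality

Let $G$ be a centered Gaussian element of $\mathcal H$ with covariance operator $\mathcal C_\varepsilon$, and put
$$T_n=\sqrt{\frac n{t_n}}\big(\widehat{\boldsymbol\rho}Y_{n+p}-\boldsymbol\rho\widehat\Pi_{k_n}Y_{n+p}\big).$$

**Theorem 1** (Niu et al., 2025, Theorem 3). *Let Assumptions 1–6 hold, and suppose that $\lambda_{k_n}^{-2}\alpha_nn^{1/2}=O(1)$ and $n^{-1/2}k_n^{5/2}(\log k_n)^2=o(1)$.*

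*(i) $T_n\overset d\to G$ in $\mathcal H$.*

*(ii) If Assumption 7 also holds, then $\sqrt{n/t_n}\,(\widehat{\boldsymbol\rho}Y_{n+p}-\boldsymbol\rho\Pi_{k_n}Y_{n+p})\overset d\to G$.*

*(iii) If Assumptions 7 and 8 also hold, then $\sqrt{n/t_n}\,(\widehat{\boldsymbol\rho}Y_{n+p}-\boldsymbol\rho Y_{n+p})\overset d\to G$.*

Assumption 6(ii) is restrictive: Appendix B.2 shows that it forces the eigenvalues to decay geometrically. We therefore arrange the proof so that it covers polynomial decay as well. Define
$$\mu_n=\frac{\lambda_{k_n}+\lambda_{k_n+1}}2,\qquad r_n=\sum_{j\ge1}\frac{\lambda_j}{|\lambda_j-\mu_n|},\qquad L_n=\frac1{k_n}\sum_{j\le k_n}\big(\eta_j^{(n+p)}\big)^2,$$
and consider the conditions
$$r_n^4\,(k_n+\log r_n)=o(nk_n),\tag{1}$$
$$L_n\overset{\mathbb P}\to1.\tag{2}$$

**Theorem 2.** *Let Assumptions 1, 2, 3(i) and 5 hold, together with (1) and $\lambda_{k_n}^{-2}\alpha_nn^{1/2}=O(1)$.*

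*(i) $T_n=L_n^{1/2}G_n+o_{\mathbb P}(1)$, where $G_n\overset d\to G$. Along any subsequence on which $L_n\overset d\to L$, we have $T_n\overset d\to L^{1/2}G$ with $L$ independent of $G$.*

*(ii) $T_n\overset d\to G$ if and only if (2) holds.*

*(iii) Under Assumption 7, replacing $\widehat\Pi_{k_n}$ by $\Pi_{k_n}$ changes $T_n$ by $o_{\mathbb P}(1)$. Under Assumptions 7 and 8, so does replacing it by the identity.*

**Proposition 1.** *The hypotheses of Theorem 1(i) imply (1) and (2).*

Theorem 1 follows at once from Theorem 2 and Proposition 1.

**Remark 2.** Conditions (1) and (2) are also easy to check directly. Suppose that $j^a\lambda_j$ is eventually non-increasing for some $a>1$, as it is for arithmetic and exponential decay. Then $r_n=O(k_n\log k_n)$ by Appendix C.1, so (1) holds whenever $k_n\log k_n=o(n^{1/4})$. This range is wider than that of Theorem 1. By Chebyshev's inequality, (2) holds when $\eta_1^{(t)},\eta_2^{(t)},\ldots$ are independent, and in particular for Gaussian innovations.

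When (2) fails, an observable normalization restores the Gaussian limit.

**Corollary 1.** *Under the hypotheses of Theorem 2, suppose that $1/L_n=O_{\mathbb P}(1)$. If $t_n$ is replaced by $\widehat\ell_n=\langle\widehat{\mathcal D}^\dagger Y_{n+p},Y_{n+p}\rangle$ in the definition of $T_n$, then $T_n\overset d\to G$.*

## 4 Examples

In all three examples $p=1$, $k_n=\lceil n^{1/6}\rceil$ and $\alpha_n=\lambda_{k_n}^2/n$, so the rate conditions of Theorem 1 hold. Let $(e_j)$ be an orthonormal basis of $\mathcal H$, and let $g_{t,j}$ be i.i.d. standard normal variables. Assumption 7 is checked for the first two examples in Appendix C.2.

**Example 1** (the hypotheses of Theorem 1 can be met). Let $\rho_1e_j=e_{j+1}/2$ and $\varepsilon_t=g_{t,1}e_1$. Then $\lambda_j=4^{1-j}$, $\nu_j=e_j$ and $\|\mathcal D^\dagger\zeta_1\|\le|g_{1,1}|$. All eight assumptions hold.

**Example 2** (uniformity in Assumption 6(ii) cannot be dropped). Let $\rho_1=\frac12e_1\otimes e_1$ and
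$$\varepsilon_t=\sigma_t\sum_j2^{-j/2}g_{t,j}e_j,$$
where the $\sigma_t>0$ are i.i.d., independent of the $g_{t,j}$, and $\sigma_t^2$ is uniform on $\{1/2,3/2\}$. Then $\lambda_1=2/3$ and $\lambda_j=2^{-j}$ for $j\ge2$. Assumptions 1–5, 7 and 8 hold, $\sup_n\|\mathcal D^\dagger\Phi\|\le3/4$, and $\mathbb E\|\mathcal D^\dagger\zeta_1\|^4<\infty$ for each $n$.

Condition (1) holds by Remark 2, and $L_n\overset d\to\sigma_1^2$. By Theorem 2, all three statistics of Theorem 1 converge to the non-Gaussian mixture $\sigma_1G$.

**Example 3** (Assumption 4 cannot replace (1) in Theorem 2). Let $d_1=2$, $d_{i+1}=d_i^{90}$ and
$$\lambda_j=\sum_{i\ge1}2^{-i}d_i^{-2}\max(d_i-j,0).$$
This sequence is positive, summable, strictly decreasing and convex. It is the eigenvalue sequence of $\mathcal D$ when $\rho_1=\frac12e_1\otimes e_1$ and the innovations are Gaussian with $\mathcal C_\varepsilon=\operatorname{diag}(3\lambda_1/4,\lambda_2,\lambda_3,\ldots)$. Assumptions 1–5 and (2) hold. Nevertheless $\langle T_n,e_2\rangle\overset{\mathbb P}\to0$ along $n=d_i^{30}$, as shown in Appendix C.3.

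## 5 Conclusion

The central limit theorem for the regularized FAR($p$) predictor needs neither resolvent expansions nor smoothness of the autoregressive operator. A single weighted norm controls both the memory of the process and the error in the regularized inverse. The proof also shows that the normalization $t_n$ depends on the law of large numbers (2). We have not tried to find the weakest form of the rate condition (1).

## Appendix A Auxiliary Lemmas

Assumptions 1, 2, 3(i) and 5 are in force throughout. We drop the index $n$ from $k,\alpha,\mu,r$, and note that $r\ge k$.

By Assumption 2, $Y_t=\sum_{i\ge0}\Phi^i\zeta_{t-i}$. Hence, for $s\ge0$,
$$Y_t=Y_t^{[s]}+\Phi^sY_{t-s},\qquad Y_t^{[s]}:=\sum_{0\le i<s}\Phi^i\zeta_{t-i}.\tag{A.1}$$
The two parts are independent, so $\Phi^s\mathcal D\Phi^{*s}\le\mathcal D$.

Our weight is
$$W=|\mathcal D-\mu I|^{-1/2},$$
which is bounded and has a bounded inverse. Since $\|WY_t\|^2=\sum_j\lambda_j|\lambda_j-\mu|^{-1}(\eta_j^{(t)})^2$, Minkowski's inequality gives
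$$\mathbb E\|WY_t\|^2=r,\qquad \mathbb E\|WY_t\|^4\le Mr^2.\tag{A.2}$$
Considering $j\le k$ and $j>k$ separately, we also have
$$1\le\frac{\max(\lambda_j,\lambda_k)}{|\lambda_j-\mu|}\le\frac{\lambda_k}{\lambda_k-\mu}\le r\qquad\text{for all }j.\tag{A.3}$$

**Lemma A.1.** *There is a positive integer $m=O(k+\log r)$ such that $\|W\Phi^mW^{-1}\|\le1/(2r)$.*

**Proof.** Fix $h$ with $\|\Phi^h\|\le1/4$. Let $W_0=\Pi_0=0$ and $W_i=\sum_j\max(\lambda_j,\lambda_i)^{-1/2}\nu_j\otimes\nu_j$ for $i\ge1$. Then $\|W_i\|=\lambda_i^{-1/2}$. Also $\|W_i\Phi^h\mathcal D^{1/2}\|\le1$, because $W_i\Phi^h\mathcal D\Phi^{*h}W_i\le W_i\mathcal DW_i\le I$. Applying $W_i\Phi^h$ to the identity
$$y=\mathcal D^{1/2}\Pi_{i-1}W_{i-1}y+\lambda_i^{1/2}(I-\Pi_{i-1})W_iy$$
therefore gives
$$\|W_i\Phi^hy\|\le\|W_{i-1}y\|+\tfrac14\|W_iy\|.$$
Hence the norm $|y|_*=\max_{1\le i\le k}4^{-i}\|W_iy\|$ satisfies $|\Phi^hy|_*\le\frac12|y|_*$.

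By (A.3), $W_i^2\le W^2\le rW_k^2$ for $i\le k$, so $|y|_*\le\|Wy\|\le4^k\sqrt r\,|y|_*$. Thus $\|W\Phi^{lh}W^{-1}\|\le4^k\sqrt r\,2^{-l}$ for all $l$. Take $m=lh$ with $l=2k+1+\lceil\frac32\log_2r\rceil$. ∎

Fix this $m$, and put $\Delta=\|W(\widehat{\mathcal D}-\mathcal D)W\|_{\mathcal S}$.

**Lemma A.2.** $\mathbb E\Delta^2\le12Mmr^2/N$.

**Proof.** The operators $Z_t=WY_t\otimes WY_t-W\mathcal DW$ are centered and stationary, with $\mathbb E\|Z_t\|_{\mathcal S}^2\le Mr^2$. For $s\ge0$ let $l=\lfloor s/m\rfloor$, $V=WY_s$ and $V'=WY_s^{[lm]}$. Then $V'$ is independent of $Z_0$, and $\|V-V'\|\le2^{-l}\|WY_{s-lm}\|$ by (A.1) and Lemma A.1. By Hölder's inequality and (A.2),
$$\begin{aligned}|\mathbb E\langle Z_0,Z_s\rangle_{\mathcal S}|&=|\mathbb E\langle Z_0,V\otimes V-V'\otimes V'\rangle_{\mathcal S}|\\&\le\mathbb E\big[\|Z_0\|_{\mathcal S}\|V-V'\|(\|V\|+\|V'\|)\big]\le3Mr^22^{-l}.\end{aligned}$$
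Insert this into $\mathbb E\Delta^2\le2N^{-1}\sum_{s\ge0}|\mathbb E\langle Z_0,Z_s\rangle_{\mathcal S}|$. ∎

**Lemma A.3.** *If $\Delta\le1/2$, then $\widehat\lambda_k>\mu>\widehat\lambda_{k+1}$ and*
$$\|W^{-1}(\widehat{\mathcal D}^\dagger-\mathcal D^\dagger)W^{-1}\|_{\mathcal S}\le2\Delta .$$

**Proof.** The form $\langle(\mathcal D-\mu I)y,y\rangle$ equals $\|W^{-1}y\|^2$ on the range of $\Pi_k$ and $-\|W^{-1}y\|^2$ on its orthogonal complement. Replacing $\mathcal D$ by $\widehat{\mathcal D}$ changes it by at most $\frac12\|W^{-1}y\|^2$. The min–max principle gives the first claim. In particular $\widehat W=|\widehat{\mathcal D}-\mu I|^{-1/2}$ and $Q=\widehat WW^{-1}$ are bounded.

Suppose that a function $f$ on $[0,\infty)\setminus\{\mu\}$ satisfies
$$|f(x)-f(y)|\le\frac{|x-y|}{|x-\mu|\,|y-\mu|}.\tag{A.4}$$
Take $(\widehat\nu_i)$ to be a complete eigenbasis of $\widehat{\mathcal D}$. We have
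$$\langle(f(\widehat{\mathcal D})-f(\mathcal D))\nu_j,\widehat\nu_i\rangle=\big(f(\widehat\lambda_i)-f(\lambda_j)\big)\langle\nu_j,\widehat\nu_i\rangle,$$
and the same formula holds for the identity function. Comparing entries by means of (A.4) gives
$$\|\widehat W^{-1}(f(\widehat{\mathcal D})-f(\mathcal D))W^{-1}\|_{\mathcal S}\le\|\widehat W(\widehat{\mathcal D}-\mathcal D)W\|_{\mathcal S}\le\|Q\|\Delta .$$
Multiplying on the left by $Q^*=W^{-1}\widehat W$, we obtain
$$\|W^{-1}(f(\widehat{\mathcal D})-f(\mathcal D))W^{-1}\|_{\mathcal S}\le\|Q\|^2\Delta.\tag{A.5}$$

We use (A.5) twice. First take $f(x)=1/|x-\mu|$, which satisfies (A.4) by the triangle inequality. The operator on the left of (A.5) is then $Q^*Q-I$. Hence $\|Q\|^2-1\le\|Q\|^2/2$, that is, $\|Q\|^2\le2$.

Next take $f(x)=\mathbb 1_{\{x>\mu\}}\,x/(x^2+\alpha)$, so that $f(\mathcal D)=\mathcal D^\dagger$ and $f(\widehat{\mathcal D})=\widehat{\mathcal D}^\dagger$. Condition (A.4) is trivial for $x,y<\mu$. For $x,y>\mu$, the bound $|f'(x)|\le x^{-2}$ gives $|f(x)-f(y)|\le|x-y|/(xy)$, which suffices. For $y<\mu<x$, the right side of (A.4) equals $(x-\mu)^{-1}+(\mu-y)^{-1}\ge1/\mu\ge f(x)$. So (A.5) applies and proves the lemma. ∎

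Let $\Lambda y=(\lambda_j^{-1/2}\langle y,\nu_j\rangle)_{j\le k}\in\mathbb R^k$, so that $\eta_t=\Lambda Y_t$ is the vector of the first $k$ scores. It has covariance $I_k$, and $\|\Lambda W^{-1}\|\le1$. Put $\xi=\Lambda Y_{n+p}^{[m]}$. By (A.1), (A.2) and Lemma A.1,
$$k-\mathbb E\|\xi\|^2=\mathbb E\|\eta_{n+p}-\xi\|^2\le\frac1{4r}\to0.\tag{A.6}$$
Condition (1) gives $mr^4/(nk)\to0$, and hence $mr^2/n\to0$. Under (1), therefore, $mk^2/n\to0$ and $\Delta\overset{\mathbb P}\to0$.

The last lemma uses the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1). Let $(d_{nt})_t$ be finite martingale difference sequences for a filtration $(\mathcal F_t)$. If $\sum_t\mathbb Ed_{nt}^4\to0$ and $\sum_t\mathbb E[d_{nt}^2\mid\mathcal F_{t-1}]\overset{\mathbb P}\to\sigma^2$ for a constant $\sigma^2$, then $\sum_td_{nt}\overset d\to\mathcal N(0,\sigma^2)$.

**Lemma A.4.** *Assume (1), and let*
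$$\Gamma_n(u)=N^{-1/2}\sum_{t=p+1}^{n-m}\langle\eta_{t-1},u\rangle\varepsilon_t,\qquad u\in\mathbb R^k.$$
*Then $\sup_{\|u\|=1}|\mathbb E\varphi(\Gamma_n(u))-\mathbb E\varphi(G)|\to0$ for every bounded continuous $\varphi:\mathcal H\to\mathbb R$.*

**Proof.** It suffices to prove $\Gamma_n(u)\overset d\to G$ for an arbitrary deterministic sequence of unit vectors $u=u_n$. The covariance operator of $\Gamma_n(u)$ is $(1-m/N)\mathcal C_\varepsilon$. It is dominated by a fixed trace class operator, so the sequence is tight. We thus need only consider $\langle\Gamma_n(u),x\rangle$ for fixed $x\in\mathcal H$.

This is a sum of martingale differences. Their fourth moments add up to $O(k^2/n)\to0$, since $\mathbb E\|\eta_t\|^4\le Mk^2$ and $\mathbb E\|\varepsilon_t\|^4<\infty$. Their conditional variances add up to $\langle\mathcal C_\varepsilon x,x\rangle$ times
$$N^{-1}\sum_{t=p}^{n-m-1}\langle\eta_t,u\rangle^2=\langle\widehat{\mathcal D}v,v\rangle+O_{\mathbb P}(m/n),\qquad v=\Lambda^*u.$$
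Since $\langle\mathcal Dv,v\rangle=1$ and $\|W^{-1}v\|\le1$, we have $|\langle\widehat{\mathcal D}v,v\rangle-1|\le\Delta\overset{\mathbb P}\to0$. The martingale central limit theorem applies. ∎

## Appendix B Proofs of the Main Results

### B.1 Proof of Theorem 2 and Corollary 1

Since $k(1+\alpha\lambda_k^{-2})^{-2}\le t_n\le k$, we have $t_n/k\to1$. Write $Y=Y_{n+p}$ and
$$U=N^{-1/2}\sum_{t=p+1}^nY_{t-1}\otimes\varepsilon_t,\qquad B=N^{-1/2}\boldsymbol\rho\,(Y_p\otimes Y_p-Y_n\otimes Y_n).$$
The model gives $\sqrt N(\widehat{\mathcal E}-\boldsymbol\rho\widehat{\mathcal D})=U+B$. Therefore
$$\begin{aligned}\sqrt N(\widehat{\boldsymbol\rho}-\boldsymbol\rho\widehat\Pi_k)Y={}&U\mathcal D^\dagger Y+U(\widehat{\mathcal D}^\dagger-\mathcal D^\dagger)Y\\&+B\widehat{\mathcal D}^\dagger Y+\sqrt N\boldsymbol\rho(\widehat{\mathcal D}\widehat{\mathcal D}^\dagger-\widehat\Pi_k)Y.\end{aligned}\tag{B.1}$$
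The summands of $U$ are orthogonal in $L^2$, so
$$\mathbb E\|UW\|_{\mathcal S}^2=r\,\mathbb E\|\varepsilon_1\|^2,\qquad\mathbb E\|U\Lambda^*\|_{\mathcal S}^2=k\,\mathbb E\|\varepsilon_1\|^2.$$
Also $\mathcal D^\dagger=\Lambda^*F\Lambda$ with $F=\operatorname{diag}(\lambda_j^2/(\lambda_j^2+\alpha))_{j\le k}$, so $\|W^{-1}\mathcal D^\dagger W^{-1}\|\le1$.

*The remainders.* The event $\{\Delta\le1/2\}$ has probability tending to one. On it, Lemma A.3 gives $\|W^{-1}\widehat{\mathcal D}^\dagger W^{-1}\|\le2$ and $\widehat\lambda_k>\lambda_k/2$. By Lemmas A.2 and A.3, the norms of the last three terms of (B.1) are at most, in order,
$$\begin{aligned}2\Delta\,\|UW\|\,\|WY\|&=O_{\mathbb P}\big(r^2\sqrt{m/n}\big),\\ 2\,\|BW\|\,\|WY\|&=O_{\mathbb P}\big(r/\sqrt n\big),\\ 4\sqrt N\alpha\lambda_k^{-2}\|\boldsymbol\rho\|\,\|Y\|&=O_{\mathbb P}(1).\end{aligned}$$
All three are $o_{\mathbb P}(\sqrt k)$, because $mr^4/(nk)\to0$ and $k\to\infty$.

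*The leading term.* We have $U\mathcal D^\dagger Y=U\Lambda^*F\eta_{n+p}$. By (A.6) and $\|F-I_k\|=O(n^{-1/2})$, the vector $F\eta_{n+p}-\xi$ has norm $o_{\mathbb P}(1)$. So the leading term equals $U\Lambda^*\xi+o_{\mathbb P}(\sqrt k)$. Deleting the last $m$ summands of $U$ changes it by $O_{\mathbb P}(\sqrt{mk/n})\|\xi\|=o_{\mathbb P}(\sqrt k)$. What remains is
$$\Gamma_n(\xi)=\|\xi\|G_n,\qquad G_n:=\Gamma_n(\xi/\|\xi\|),$$
where $\xi/\|\xi\|$ means a fixed unit vector if $\xi=0$.

The vector $\xi$ depends only on innovations after time $n-m$, so it is independent of the random map $\Gamma_n$. By Lemma A.4, $\mathbb E[\varphi(G_n)\mid\xi]\to\mathbb E\varphi(G)$ uniformly in $\xi$. Thus $G_n\overset d\to G$, and $G_n$ is asymptotically independent of $\|\xi\|/\sqrt k$. By (A.6), $\|\xi\|/\sqrt k=L_n^{1/2}+o_{\mathbb P}(1)$. Dividing (B.1) by $\sqrt k$ proves (i).

*Part (ii).* Sufficiency follows from (i). Conversely, let $T_n\overset d\to G$. The sequence $L_n$ is tight because $\mathbb EL_n=1$, and every subsequential limit $L$ satisfies $L^{1/2}G\overset d=G$. As $\mathcal C_\varepsilon\ne0$, characteristic functions give $\mathbb Ee^{-sL}=e^{-s}$ for all $s\ge0$. Hence $L=1$ almost surely.

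*Part (iii).* The first claim is Assumption 7 combined with $t_n/k\to1$. For the second, Assumption 8 gives
$$\frac n{t_n}\mathbb E\|\boldsymbol\rho(I-\Pi_k)Y\|^2=\frac n{t_n}\sum_{j>k}\lambda_j\|\boldsymbol\rho\nu_j\|^2=O(1/k).$$

*Corollary 1.* On $\{\Delta\le1/2\}$, Lemma A.3 gives $|\widehat\ell_n-\langle F\eta_{n+p},\eta_{n+p}\rangle|\le2\Delta\|WY\|^2=o_{\mathbb P}(\sqrt k)$. Hence $\widehat\ell_n/t_n=L_n+o_{\mathbb P}(1)$, and the corollary follows from (i). ∎

### B.2 Proof of Proposition 1

By Assumption 6(ii) and Fatou's lemma, $\sum_j\lambda_j^{-2}\langle\zeta_1,\nu_j\rangle^2$ has a finite second moment. Hence $\zeta_t=\mathcal D^{1/2}\omega_t$ for i.i.d. centered $\omega_t\in\mathcal H^p$ with $\mathbb E\|\omega_t\|^4<\infty$.

Since $\Phi\mathcal D\Phi^*\le\mathcal D$, the map $\mathcal D^{1/2}y\mapsto\mathcal D^{1/2}\Phi^*y$ extends to a contraction of $\mathcal H^p$. Its adjoint $A$ satisfies $\Phi\mathcal D^{1/2}=\mathcal D^{1/2}A$, so
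$$Y_t^{[s]}=\mathcal D^{1/2}\sum_{0\le i<s}A^i\omega_{t-i}.\tag{B.2}$$

*Condition (1).* Take $s=h$ with $\|\Phi^h\|\le1/4$, and let $K$ be the covariance operator of the sum in (B.2). By (A.1),
$$\mathcal D=\Phi^h\mathcal D\Phi^{*h}+\mathcal D^{1/2}K\mathcal D^{1/2}.$$
As $K$ is compact, $K\le\frac12I+K'$ for a positive operator $K'$ of some finite rank $q\ge1$. Thus $\mathcal D\le2\Phi^h\mathcal D\Phi^{*h}+2\mathcal D^{1/2}K'\mathcal D^{1/2}$, and the min–max principle gives
$$\lambda_{j+q}\le2\|\Phi^h\|^2\lambda_j\le\lambda_j/2\qquad\text{for all }j.$$
It follows that $\sum_{j>k}\lambda_j\le2q\lambda_k$. By Assumption 4, $\lambda_k-\mu\ge(\lambda_k-\lambda_{k+q})/(2q)\ge\lambda_k/(4q)$. Now (A.3) yields $r\le4q(k+2q)$. Since $k^4=o(n)$, condition (1) holds. Moreover $m=O(k)$.

*Condition (2).* By (B.2), $\xi$ is the sum of the independent centered vectors $\xi_i=\Lambda\mathcal D^{1/2}A^i\omega_{n+p-i}$, $0\le i<m$. They satisfy $\|\xi_i\|\le\|\omega_{n+p-i}\|$, and their covariance matrices satisfy $\sum_i\Sigma_i\le I_k$. Therefore
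$$\operatorname{Var}\|\xi\|^2=\sum_i\operatorname{Var}\|\xi_i\|^2+2\sum_{i\ne l}\operatorname{tr}(\Sigma_i\Sigma_l)\le m\,\mathbb E\|\omega_1\|^4+2k=O(k).$$
Together with (A.6), this gives $\|\xi\|^2/k\overset{\mathbb P}\to1$ and then $L_n\overset{\mathbb P}\to1$. ∎

This completes the proof of Theorem 1.

## Appendix C Verification of Remark 2 and the Examples

### C.1 The bound on $r_n$ in Remark 2

Let $j^a\lambda_j$ be non-increasing for $j\ge j_1$. We have $\lambda_j-\mu\ge(\lambda_j-\lambda_{k+1})/2$ for $j\le k$, and $\mu-\lambda_j\ge(\lambda_k-\lambda_j)/2$ for $j>k$. The terms of $r$ with $j<j_1$ tend to one. Hence
$$r\le O(1)+\sum_{j\le k}\frac{2(k+1)}{k+1-j}+\sum_{j>k}\frac2{(j/k)^a-1}=O(k\log k).$$

### C.2 Assumption 7 in Examples 1 and 2

The function $\mu^{-1}\mathbb 1_{\{x>\mu\}}$ satisfies (A.4). On $\{\Delta\le1/2\}$, (A.5) therefore gives $\|W^{-1}(\widehat\Pi_k-\Pi_k)W^{-1}\|\le2\mu\Delta$. By (A.3), $\mu\|W\|\le\sqrt{\lambda_kr}$. Thus
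$$\sqrt{n/k}\,\|(\widehat\Pi_k-\Pi_k)Y_{n+p}\|=O_{\mathbb P}\big(r^2\sqrt{\lambda_km/k}\big).$$
In both examples $\lambda_k$ decays geometrically, $r=O(k\log k)$ and $m=O(k)$, so this bound tends to zero.

### C.3 Example 3

Let $d=d_i$, $n=d^{30}$ and $k=d^5$, with $i\to\infty$. Then $\lambda_{d+1}\le n^{-3}$, and $\tau=\sum_{j>d}\lambda_j\ge2^{-i-3}$ satisfies $1/\tau=O(d)$. The vectors $Y_t'=(I-\Pi_d)Y_t$ are i.i.d. and independent of the process $(\Pi_dY_t)$.

The Gram matrix of $Y_2',\ldots,Y_n'$ has mean squared Hilbert–Schmidt distance at most $2N^2\tau\lambda_{d+1}=o(\tau^2)$ from $\tau I_N$. It is dominated by the Gram matrix of $Y_2,\ldots,Y_n$, whose eigenvalues are the $N\widehat\lambda_j$. Hence $R=(\widehat{\mathcal D}^\dagger)^{1/2}$ satisfies $\|R\|^2=O_{\mathbb P}(nd)$.

The coordinates of $Y_t$ are independent Gaussian AR(1) sequences with coefficient $0$ or $1/2$. So $\mathbb E\langle(\widehat{\mathcal D}-\mathcal D)e_j,e_l\rangle^2=O(\lambda_j\lambda_l/n)$ uniformly in $j,l$. Using $\|R\widehat{\mathcal D}^{1/2}\|\le1$, we get
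$$\|R\mathcal D^{1/2}\Pi_d\|\le\|\widehat{\mathcal D}^{1/2}\mathcal D^{-1/2}\Pi_d\|_{\mathcal S}+\|R\|\,\|(\widehat{\mathcal D}-\mathcal D)\mathcal D^{-1/2}\Pi_d\|_{\mathcal S}=O_{\mathbb P}(d).$$
For $s\in\{1,n+1\}$, the vector $Y_s'$ is independent of $R$, so $\mathbb E[\|RY_s'\|^2\mid R]\le k\lambda_{d+1}\|R\|^2=o_{\mathbb P}(1)$. Together these bounds give $\|RY_s\|^2=O_{\mathbb P}(d^3)$.

Put $a_t=\langle RY_t,RY_{n+1}\rangle$ and $b_t=\langle\varepsilon_{t+1},e_2\rangle$, and form the vectors $a=(a_2,\ldots,a_n)$ and $b=(b_2,\ldots,b_{n-1},0)$. Since $\rho_1^*e_2=0$,
$$\langle T_n,e_2\rangle=\sqrt{n/t_n}\,N^{-1}\big(a_1b_1+\langle a,b\rangle\big).$$
Here $a_1b_1=O_{\mathbb P}(d^3)$ and $\|a\|^2\le N\|RY_{n+1}\|^2=O_{\mathbb P}(nd^3)$.

Let $z_j=(\eta_j^{(t)})_{t=2}^n$ and $\mathcal V=\operatorname{span}(z_1,\ldots,z_d)$. The Gram matrix of $z_1,\ldots,z_d$ is $N(I_d+o_{\mathbb P}(1))$ in operator norm, and $\mathbb E\langle z_j,b\rangle^2\le N\lambda_2$. So the projection of $b$ on $\mathcal V$ has norm $O_{\mathbb P}(\sqrt d)$.

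Now condition on the process $(\Pi_dY_t)$ and on $Y_{n+1}$, which fixes $b$ and $\mathcal V$. Apply to all the $z_j$ an orthogonal map of $\mathbb R^N$ that fixes $\mathcal V$ pointwise. This preserves their conditional law and $\widehat{\mathcal D}$, and it transforms $a$ by the same map. The component of $a$ in $\mathcal V^\perp$ is therefore conditionally spherically symmetric, and
$$\langle a,b\rangle=\|a\|\,O_{\mathbb P}\big(\sqrt d+\|b\|/\sqrt{N-d}\big)=O_{\mathbb P}(\sqrt n\,d^2).$$
Hence $\langle T_n,e_2\rangle=O_{\mathbb P}(d^2/\sqrt k)=o_{\mathbb P}(1)$, whereas $\langle G,e_2\rangle$ has variance $\lambda_2>0$. ∎
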